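# EXACT GAMMA MINIMAX ROBUSTNESS OF BAYES RULES

Claude

*Autonomous unpublished manuscript*

Every decision problem with finitely many actions and integrable loss is shown to have a Bayes rule which remains $\Gamma$-minimax under all sufficiently small $\varepsilon$-contaminations of the distribution of the observation. The parameter space is arbitrary, and ties and atoms are allowed. The largest amount of contamination which can be tolerated is found exactly for finite parameter spaces and for classification of composite hypotheses. For finite parameter spaces, the special capacities, divergence neighborhoods and continuous losses on compact action spaces which share this robustness are characterized.

Key Words: $\varepsilon$-contamination, least favorable prior, special capacity, divergence.

## 1. INTRODUCTION

A Bayes rule is computed from a model which is seldom exactly right. Suppose that, with probability $\varepsilon$, the observation comes from an unknown distribution which may depend on the parameter. The prior is then only partly known, and it is natural to minimize the largest Bayes risk consistent with what is known. This is the $\Gamma$-minimax criterion. One might expect it to require some change in the Bayes rule for every $\varepsilon>0$.

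Berger (1978, Theorem 3.1) found that often no change is needed. His theorem assumes finite parameter and action spaces. It also assumes that there are disjoint sets of positive measure, one for each parameter value, on which the Bayes action is unique and the corresponding loss of the rule is largest. It concludes that the Bayes rule is $\Gamma$-minimax for some $\varepsilon>0$. His bounds on $\varepsilon$ concern one particular construction, and his Remark 4.1 leaves the true range undetermined.

The main result here, Theorem 3.1, removes both the finiteness of the parameter space and the assumption about disjoint sets. There is a threshold $\varepsilon^*>0$ up to which one Bayes rule and one contamination form a saddle point. Below it every $\Gamma$-minimax rule is Bayes, and above it no Bayes rule is $\Gamma$-minimax. Section 2 supplies the least favorable priors. Section 4 evaluates $\varepsilon^*$ and, for finite parameter spaces, solves the problem for every $\varepsilon$. Section 5 gives necessary and sufficient conditions for the robustness to persist with other neighborhoods and with infinitely many actions.

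## 2. NOTATION AND $\Gamma$-MINIMAXITY

The sample space $\mathcal X$ is a Polish space, for example $\mathbb R^n$. The parameter space $\Theta$ is any measurable space, with prior $\pi$. The model is a Markov kernel $F=(F_\theta)$. The action space is $A=\{1,\dots,r\}$, $r\ge2$. The losses $L(\theta,a)$ are non-negative and $\pi$-integrable, and $L_\theta$ is the vector $(L(\theta,a))_{a\in A}$. A rule is a measurable map $\delta$ from $\mathcal X$ to the simplex $\Delta$ of probability vectors on $A$. For any kernel $G$, put

$$B(G,\delta)=\iint L_\theta\cdot\delta(x)\,G_\theta(dx)\,\pi(d\theta).$$

Let $P$ be the marginal distribution of $X$ under $F$, and let $S(x)$ be a finite version of $E(L_\theta\mid X=x)$. Then $B(F,\delta)=\int S\cdot\delta\,dP$, whose minimum is $B_0=\int\min_aS_a\,dP$. Write $e(\delta)=B(F,\delta)-B_0$. A Bayes rule is a rule with $e(\delta)=0$.

The class $\Gamma_\varepsilon$ consists of the priors on pairs $(\theta,G)$ under which $\theta$ has distribution $\pi$ and $G$ is an $\varepsilon$-contaminated version of $F_\theta$. Averaging $G$ given $\theta$ does not affect Bayes risks. So $\Gamma_\varepsilon$ will be identified with the set of kernels $(1-\varepsilon)F+\varepsilon H$, where $H$ is any kernel. This is Berger's class when $\Theta$ is finite and the neighborhoods are disjoint. Retaining the label $\theta$ makes disjointness unnecessary. As in his paper, contamination acts on $X$ as a whole, not independently on its coordinates.

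The maximum risk is

$$W_\varepsilon(\delta)=\sup_{G\in\Gamma_\varepsilon}B(G,\delta)=(1-\varepsilon)B(F,\delta)+\varepsilon M(\delta),\qquad M(\delta)=\int\sup_xL_\theta\cdot\delta(x)\,\pi(d\theta).\tag{2.1}$$

Indeed, $B(H,\delta)\le M(\delta)$ for all $H$. For the reverse inequality, choose $x_1,x_2,\dots$ with the $\delta(x_j)$ dense in the range of $\delta$. Let $H_\theta$ be the point mass at the first maximizer of $L_\theta\cdot\delta$ among $x_1,\dots,x_n$, and let $n\to\infty$.

**Definition 2.1.** Let $v(\varepsilon)=\inf_\delta W_\varepsilon(\delta)$. A rule attaining this infimum is *$\Gamma_\varepsilon$-minimax*.

**Definition 2.2.** $G\in\Gamma_\varepsilon$ is *least favorable* if $B(G,\delta)\ge v(\varepsilon)$ for every rule $\delta$.

Existence theorems for least favorable distributions are classical; see Huber and Strassen (1973) and Buja (1984). A proof is included because the present class need be neither compact nor dominated.

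**Theorem 2.1.** *For every $\varepsilon\in[0,1]$, $\Gamma_\varepsilon$ has a least favorable member.*

**Remark 2.1.** Two known results are used. By Fan (1953), $\sup\inf=\inf\sup$ for a real function which is affine in each variable on a product of convex sets, provided one set is compact and the function is continuous in that variable. By Komlós (1967), a sequence bounded in $L^1(P)$ has a subsequence whose Cesàro means converge almost everywhere to an integrable function.

**Proof.** Let $\mathcal H$ be the convex set of kernels $H$ with $\int H_\theta\,\pi(d\theta)\ll P$, and put $b(H,\delta)=(1-\varepsilon)B(F,\delta)+\varepsilon B(H,\delta)$. The $P$-equivalence classes of rules form a weak\* compact convex set, on which $b(H,\cdot)$ is continuous for $H\in\mathcal H$.

Each class has a version $\delta$ whose values all lie in the support of the law of $\delta(X)$ under $P$. For this version, the point masses used to prove (2.1) may be replaced by $P(\,\cdot\mid|\delta-\delta(x_j)|<\eta)$, with $\eta\downarrow0$. Hence $\sup_{\mathcal H}b(H,\delta)=W_\varepsilon(\delta)\ge v(\varepsilon)$. Fan's theorem gives $H^n\in\mathcal H$ with

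$$\liminf_n\ \inf_\delta b(H^n,\delta)\ge v(\varepsilon).\tag{2.2}$$

Let $\rho_n$ be the $P$-density of $\int H^n_\theta\,\pi(d\theta)$. Subsequences and Cesàro means preserve (2.2), so it may be assumed that $\rho_n\to\rho\in L^1(P)$ almost everywhere.

Let $\nu$ be the law of $\ell=L_\theta$, and let $J_n$ be the law of $(\ell,X)$ under $\pi$ and $H^n$. Put $J_n'=\min\{1,\rho(x)/\rho_n(x)\}J_n$. The marginals of $J_n'$ are at most $\nu$ and $\rho P$. So, along a subsequence, $J_n'$ converges weakly to a measure $J$ whose marginals obey the same bounds. For every rule $\delta$,

$$\int\ell\cdot\delta(x)\,dJ_n'\to\int\ell\cdot\delta(x)\,dJ.\tag{2.3}$$

To see this, truncate $\ell$ and approximate $\delta$ in $L^1(\rho P)$ by bounded continuous functions. The bounds on the marginals make the errors uniform in $n$.

Let $\sigma\ge0$ be $\nu$ minus the first marginal of $J$, and let $a$ minimize $\int\ell_a\,d\sigma$. By Egorov's theorem, $\rho_n\to\rho$ uniformly on sets $E$ with $P(E)$ arbitrarily near one. Given $\delta$, let $\delta_E$ equal $\delta$ on $E$ and take action $a$ elsewhere. The measure $J_n-J_n'$ has first marginal at most $\nu$, and its mass on $\mathbb R^r\times E$ tends to zero. Therefore

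$$\int\ell\cdot\delta_E\,d(J_n-J_n')=\int\ell_a\,d(J_n-J_n')+o(1)\to\int\ell_a\,d\sigma.$$

With (2.2) and (2.3), this yields

$$v(\varepsilon)\le(1-\varepsilon)B(F,\delta_E)+\varepsilon\int\ell\cdot\delta_E\,dJ+\varepsilon\int\ell_a\,d\sigma.$$

Letting $P(E)\to1$ replaces $\delta_E$ by $\delta$. By the choice of $a$, the last integral is at most $\int\ell\cdot\delta\,d(\sigma\otimes P)$. Now $J+\sigma\otimes P$ is a probability measure with first marginal $\nu$. Take $H_\theta$ to be its conditional distribution of $x$ given $\ell=L_\theta$. Then $b(H,\delta)\ge v(\varepsilon)$ for every $\delta$. ||

## 3. $\Gamma$-MINIMAX ROBUSTNESS OF BAYES RULES

For two hypotheses, minimax tests were found by Huber (1965) and Huber and Strassen (1973). Fauß, Zoubir and Poor (2021) explain why that theory does not carry over to several hypotheses. Kharin (1982, 1996) obtained maximum risks of the type (2.1), and robust classifiers, for finitely many contaminated classes. Ritov (1985) treated gross errors under which the data are irrelevant to the parameter. The closest result to the one below is that of Berger (1978).

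Among non-randomized rules which use every action, $M$ is constant and there is nothing to prove. The difficulty is that a competitor may lower $M$ by dropping actions or by randomizing.

Let $T(x)$ be the set of actions minimizing $S_a(x)$, and put

$$D(x)=\min_{a\notin T(x)}S_a(x)-\min_aS_a(x)>0,$$

with $D(x)=1$ if $T(x)=A$. The level sets of $T$ which have positive probability will be called *cells* and denoted $C_1,\dots,C_N$. The remaining null set is adjoined to $C_1$. Let $T_c$ be the almost sure value of $T$ on $C_c$.

A *cell rule* is a rule which, on each $C_c$, equals a fixed probability vector concentrated on $T_c$. Cell rules are Bayes. They form a compact subset of $\Delta^N$, on which $M$ is continuous. Let $\delta^*$ minimize $M$ among cell rules, and put $M_0=M(\delta^*)$. Finally, let

$$d=\min_c\int_{C_c}D\,dP>0,\qquad\omega(\theta)=\max_aL(\theta,a)-\min_aL(\theta,a),\qquad\Lambda=\int\omega\,d\pi.$$

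**Theorem 3.1.** *There are a number $\varepsilon^*$, with $d/(d+\Lambda)\le\varepsilon^*\le1$, and a kernel $H^*$ such that the following hold.*

*(i) For $0\le\varepsilon\le\varepsilon^*$, the Bayes rule $\delta^*$ is $\Gamma_\varepsilon$-minimax. Moreover, $(1-\varepsilon)F+\varepsilon H^*$ is least favorable and $\delta^*$ is Bayes against it.*

*(ii) For $\varepsilon<\varepsilon^*$, every $\Gamma_\varepsilon$-minimax rule is a Bayes rule.*

*(iii) For $\varepsilon>\varepsilon^*$, no Bayes rule is $\Gamma_\varepsilon$-minimax.*

**Remark 3.1.** By (2.1), for $0<\varepsilon\le\varepsilon^*$ a Bayes rule $\delta$ is $\Gamma_\varepsilon$-minimax if and only if $M(\delta)=M_0$. Under Berger's hypothesis, each supremum in $M(\delta)$ is attained on a set of positive probability where the Bayes action is unique. There $\delta=\delta^*$ almost everywhere, so $M(\delta)\le M_0$. Thus his rule is $\Gamma_\varepsilon$-minimax on all of $[0,\varepsilon^*]$, and the disjointness of his sets is not needed.

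**Remark 3.2.** If ties have probability zero, $\delta^*$ is non-randomized. Otherwise randomization may be unavoidable. Let $\Theta=\mathcal X=A=\{1,2,3\}$, with uniform prior and

$$F_1=(.9,.1,0),\qquad F_2=(.9,0,.1),\qquad F_3=(0,.5,.5).$$

Let the losses of the three actions, as functions of $\theta$, be $(2,2,0)$, $(0,3,1)$ and $(3,0,1)$. Action 1 is uniquely Bayes at $x=2,3$, and actions 2 and 3 tie at $x=1$. Either pure choice gives $M=2$, while a fair coin gives $M=5/3$. So no non-randomized Bayes rule is $\Gamma_\varepsilon$-minimax for any $\varepsilon>0$.

The proof shows that the decrease in $M$ is at most proportional to the increase in Bayes risk. This is the exact penalty idea of Mangasarian and Meyer (1979) and Burke and Ferris (1993). Since $D$ need not be bounded away from zero, the comparison is made after averaging over cells. The lemma also holds, with the same proof, for any finite refinement of the cells.

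**Lemma 3.1.** *Let $Q_c$ be probability measures on the cells $C_c$, and let $\tau>0$ satisfy $\tau\,dQ_c\le D\,dP$ for all $c$. For every rule $\delta$ there is a cell rule $\delta'$ such that, for all $\theta$ and $c$,*

$$\Big|\int L_\theta\cdot(\delta-\delta')\,dQ_c\Big|\le\omega(\theta)\,e(\delta)/\tau.$$

**Proof.** Let $t_c$ be the mass which $\int\delta\,dQ_c$ puts outside $T_c$. Then

$$e(\delta)\ge\int_{C_c}D\sum_{a\notin T_c}\delta_a\,dP\ge\tau t_c.$$

Move this mass to an action in $T_c$, and let the resulting vector be the value of $\delta'$ on $C_c$. The expected loss at $\theta$ changes by at most $\omega(\theta)t_c$. ||

**Proof of Theorem 3.1.** Apply the lemma with $dQ_c$ proportional to $D\,dP$ on $C_c$ and with $\tau=d$. For every $\theta$,

$$\sup_xL_\theta\cdot\delta(x)\ge\max_c\int L_\theta\cdot\delta\,dQ_c\ge\sup_xL_\theta\cdot\delta'(x)-\omega(\theta)e(\delta)/d.$$

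Integration gives

$$M(\delta)\ge M_0-\Lambda e(\delta)/d.\tag{3.1}$$

Hence

$$W_\varepsilon(\delta)-W_\varepsilon(\delta^*)=(1-\varepsilon)e(\delta)+\varepsilon\{M(\delta)-M_0\}\ge(1-\varepsilon-\varepsilon\Lambda/d)\,e(\delta).\tag{3.2}$$

The left side is affine in $\varepsilon$ and non-negative at zero. So the $\varepsilon\in[0,1]$ for which it is non-negative for all $\delta$ form a closed interval $[0,\varepsilon^*]$. By (3.2), $\varepsilon^*\ge d/(d+\Lambda)$. The rule $\delta^*$ is $\Gamma_\varepsilon$-minimax exactly on this interval.

Choose $H^*$ by Theorem 2.1 at $\varepsilon=\varepsilon^*$. For each $\delta$, the function

$$\varepsilon\mapsto B((1-\varepsilon)F+\varepsilon H^*,\delta)-W_\varepsilon(\delta^*)$$

is affine, and is non-negative at $0$ and at $\varepsilon^*$. It is therefore non-negative in between. Since $W_\varepsilon(\delta^*)\ge B((1-\varepsilon)F+\varepsilon H^*,\delta^*)$, (i) follows.

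Interpolating the left side of (3.2) between $0$ and $\varepsilon^*$ shows that it is at least $(1-\varepsilon/\varepsilon^*)e(\delta)$ there. This proves (ii).

By (3.1), every Bayes rule satisfies $W_\varepsilon(\delta)\ge W_\varepsilon(\delta^*)$ for all $\varepsilon$. For $\varepsilon>\varepsilon^*$ the right side exceeds $v(\varepsilon)$, which proves (iii). ||

## 4. THE EXACT VALUE OF $\varepsilon^*$

First let $\Theta=\{1,\dots,k\}$. For $m\in\mathbb R^k$, put

$$\Delta(m)=\{q\in\Delta:L_i\cdot q\le m_i,\ 1\le i\le k\}.$$

When this polytope is non-empty, order its vertices and let $\delta_m(x)$ be the first which minimizes $S(x)\cdot q$. Put $V(m)=B(F,\delta_m)$. Thus $\delta_m$ is Bayes subject to ceilings on the loss at every $x$. Hodges and Lehmann (1952) imposed similar ceilings on the risk.

Only finitely many ceilings need be considered. Let $J$ range over the choices of $r-1$ of the inequalities $q_a\ge0$, $L_i\cdot q\le m_i$ which, read as equations together with $\sum q_a=1$, form a nonsingular system. The solution $q_J(m)$ is affine in $m$, and every vertex of $\Delta(m)$ is of this form. The sets

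$$R_J=\{m\in[0,\max L]^k:q_J(m)\in\Delta(m)\}$$

are polytopes. Let $\mathcal M$ be the set of vertices of all non-empty intersections of one or more $R_J$. It is finite and depends on the loss matrix alone. This decomposition comes from parametric linear programming (Walkup and Wets (1969)). Forcier, Gaubert and Leclère (2024) use it to show that expected costs in stochastic linear programs are polyhedral.

**Theorem 4.1.** *For every model, prior and $\varepsilon\in[0,1]$,*

$$v(\varepsilon)=\min_{m\in\mathcal M}\{(1-\varepsilon)V(m)+\varepsilon\,\pi\cdot m\},\tag{4.1}$$

*and $\delta_m$ is $\Gamma_\varepsilon$-minimax for any minimizing $m$. So $[0,1]$ is a union of finitely many intervals, on each of which a single rule is $\Gamma_\varepsilon$-minimax. Furthermore, $M_0=\min\{\pi\cdot m:m\in\mathcal M,\ V(m)=B_0\}$, and*

$$\varepsilon^*=\min_{m\in\mathcal M,\ \pi\cdot m<M_0}\ \frac{V(m)-B_0}{V(m)-B_0+M_0-\pi\cdot m},\tag{4.2}$$

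*where an empty minimum is one.*

**Proof.** By (2.1), $W_\varepsilon(\delta_m)\le(1-\varepsilon)V(m)+\varepsilon\,\pi\cdot m$.

Conversely, given $\delta$, put $m_i=\sup_xL_i\cdot\delta(x)$. Let $R$ be the intersection of those $R_J$ which contain $m$. Write $m=\sum_j\alpha_jm^j$ as a convex combination of vertices of $R$. At any $x$, $\delta_m(x)=q_J(m)$ for some $J$ with $R\subset R_J$. So $\delta_m(x)=\sum_j\alpha_jq_J(m^j)$, with $q_J(m^j)\in\Delta(m^j)$. Since $\delta(x)\in\Delta(m)$,

$$S(x)\cdot\delta(x)\ge S(x)\cdot\delta_m(x)\ge\sum_j\alpha_j\,S(x)\cdot\delta_{m^j}(x).$$

The weights do not depend on $x$. Integration yields

$$W_\varepsilon(\delta)\ge\sum_j\alpha_j\{(1-\varepsilon)V(m^j)+\varepsilon\,\pi\cdot m^j\}.$$

This proves (4.1) and the minimaxity of $\delta_m$. By Theorem 3.1, $v(\varepsilon)=(1-\varepsilon)B_0+\varepsilon M_0$ exactly on $[0,\varepsilon^*]$. Comparing slopes at zero identifies $M_0$. The first point beyond which a line in (4.1) falls below this line is (4.2). ||

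The next result allows any $\Theta$. It covers all two-action problems and the classification of composite hypotheses under 0-1 loss. For two simple hypotheses, the threshold can also be read from the censoring equations of Huber (1965).

**Theorem 4.2.** *Suppose $L(\theta,a)=\bar L(\theta)-w(\theta)1\{a=j(\theta)\}$, with $w\ge0$. Put*

$$w_a=\int_{\{j=a\}}w\,d\pi,\qquad\bar w=\max_aw_a,\qquad U=\int\bar L\,d\pi-B_0.$$

*Then $v(\varepsilon)=\int\bar L\,d\pi-\max\{(1-\varepsilon)U,\bar w\}$. If $U>\bar w$, then $\varepsilon^*=1-\bar w/U$. Otherwise $\varepsilon^*=1$.*

**Proof.** Given $\delta$, let $u_a=\inf_x\delta_a(x)$ and $s=\sum u_a\le1$. Then $\delta=u+(1-s)\delta_1$ for some rule $\delta_1$. By (2.1),

$$\int\bar L\,d\pi-W_\varepsilon(\delta)\le\sum_au_aw_a+(1-s)(1-\varepsilon)U\le s\bar w+(1-s)(1-\varepsilon)U.$$

The left side is at least $(1-\varepsilon)U$ for a Bayes rule, and is $\bar w$ for the best constant rule. This gives $v$, and shows that Bayes rules are minimax when $(1-\varepsilon)U\ge\bar w$.

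If $(1-\varepsilon)U<\bar w<U$, a minimax rule must have $s=1$. It is then constant, and hence not Bayes. If $U=\bar w$, the best constant rule is Bayes and is minimax for every $\varepsilon$. ||

**Example 4.1.** In Berger's Example 4.1, the $F_i$ are normal with means $-1,0,1$ and unit variance, $\pi=(.3,.4,.3)$, and the loss is 0-1. His construction reaches $\varepsilon=.205$. Here $U\approx.5781$ and $\bar w=.4$, so $\varepsilon^*\approx.308$. In particular, the Bayes rule is $\Gamma_\varepsilon$-minimax throughout the range $\varepsilon<.276$ in which the neighborhoods are disjoint.

**Example 4.2.** Berger's Example 4.2 changes the loss to $L_1=(0,1,2)$, $L_2=(1,0,2)$, $L_3=(2,1,0)$, and his construction reaches $.026$. Let $s_a=\sum_i\pi_iL(i,a)f_i$, where the $f_i$ are the normal densities. The Bayes rule takes action 1 below $x_1\approx-.950$, action 3 above $x_2\approx1.529$, and action 2 in between. Action 2 is second best on both outer intervals. Put

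$$I=\int_{x_2}^\infty(s_2-s_3)\,dx\approx.0373,\qquad I'=\int_{-\infty}^{x_1}(s_2-s_1)\,dx\approx.0799.$$

Replacing action 3 by a fair coin between actions 2 and 3 raises the Bayes risk by $I/2$ and lowers $M$ by $.55$. So $\varepsilon^*/(1-\varepsilon^*)\le I/1.1$.

Now take $\lambda=\varepsilon/(1-\varepsilon)=I/1.1$. Give $H_1=H_2$ the density $(s_2-s_3)/I$ above $x_2$, and give $H_3$ the density $(s_2-s_1)/I'$ below $x_1$. These attain $M(\delta^*)$. After division by $1-\varepsilon$, the contamination reduces the advantage of the Bayes action over any other action by at most $s_2-s_3$ above $x_2$. Below $x_1$ the reduction is at most $.6\lambda(s_2-s_1)/I'<s_2-s_1$. So $\delta^*$ remains Bayes and is minimax. Hence $\varepsilon^*=I/(1.1+I)\approx.033$.

**Example 4.3.** Let $X\sim N(\theta,1)$ and $\theta\sim N(0,1)$, and test $\theta\le0$ against $\theta>0$ with 0-1 loss. Then $U=3/4$ and $\bar w=1/2$. The test which rejects for $X>0$ is $\Gamma_\varepsilon$-minimax exactly for $\varepsilon\le1/3$, although the hypotheses are not separated.

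## 5. OTHER NEIGHBORHOODS AND ACTION SPACES

In this section $\Theta=\{1,\dots,k\}$ and all $\pi_i>0$. Given neighborhoods $\mathcal N_t(F)$, $t>0$, of each distribution $F$, a rule is *$\Gamma^t$-minimax* if it minimizes

$$W^t(\delta)=\sum_i\pi_i\sup_{G\in\mathcal N_t(F_i)}\int L_i\cdot\delta\,dG.$$

Two families are considered. The *special capacities* studied by Bednarski (1981) give

$$\mathcal N_t(F)=\{G:G(E)\le g_t(F(E))\text{ for all measurable }E\}.\tag{5.1}$$

Here $g_t:[0,1]\to[0,1]$ is concave, $g_t(1)=1$, and $g_t(u)\to u$ as $t\to0$. The *divergence neighborhoods* are

$$\mathcal N_t(F)=\Big\{G:\int\phi\Big(\frac{dG_{\rm ac}}{dF}\Big)dF+\phi'(\infty)\,G_{\rm s}(\mathcal X)\le t\Big\}.\tag{5.2}$$

Here $\phi:(0,\infty)\to[0,\infty)$ is convex and vanishes exactly at 1, $\phi(0)=\phi(0+)$, and $\phi'(\infty)=\lim_{y\to\infty}\phi(y)/y$. The measures $G_{\rm ac}$ and $G_{\rm s}$ are the absolutely continuous and singular parts of $G$ relative to $F$.

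Levy (2009) and Gül and Zoubir (2017) derived minimax tests between two relative entropy neighborhoods. Hu et al. (2018) showed that the Bayes classifier for 0-1 loss remains optimal when a single divergence neighborhood surrounds the joint law of $(\theta,X)$. That model allows $\pi$ to change, whereas $\pi$ is fixed here.

**Definition 5.1.** The neighborhoods *preserve Bayes rules* if, in every problem with finite $\Theta$ and $A$, for each sufficiently small $t$ some Bayes rule is $\Gamma^t$-minimax.

**Theorem 5.1.** *(a) The neighborhoods (5.1) preserve Bayes rules if and only if, for every $\tau\in(0,1/2)$, $g_t$ is affine on $[\tau,1-\tau]$ for all sufficiently small $t$.*

*(b) The neighborhoods (5.2) preserve Bayes rules if and only if, for some $h\in(0,1)$, $\phi$ is affine on each of $[1-h,1]$ and $[1,1+h]$.*

*When these conditions hold, every $\Gamma^t$-minimax rule in a given problem is Bayes for all sufficiently small $t$.*

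**Remark 5.1.** Contamination, total variation and their combination correspond to $g(u)=\min\{1,(1-\varepsilon)u+\varepsilon+\eta\}$, so they preserve Bayes rules. Kullback–Leibler, Hellinger and chi-square neighborhoods do not.

**Proof.** *Sufficiency.* Let $f_i=dF_i/dP$. Refine the cells so that $\{i:f_i(x)>0\}$ is also almost surely constant on each, again adjoining null sets to $C_1$. Let $Q_c$ have $P$-density on $C_c$ proportional to the minimum of $D$ and the positive $f_i$. For some $\tau\in(0,1/2)$,

$$\tau\,dQ_c\le D\,dP,\qquad\text{and}\qquad\tau Q_c\le F_i\ \text{ whenever }F_i(C_c)>0.\tag{5.3}$$

It will be shown that there are numbers $s_t\to1$ and $\eta_t\to0$ with the following property for small $t$. For every $i$, every function $z$ which is constant on cells, and every $G\in\mathcal N_t(F_i)$, there is $G'\in\mathcal N_t(F_i)$ with

$$G'=s_tF_i+\sum_c\beta_cQ_c,\qquad\sum_c|\beta_c|\le\eta_t,\qquad\int z\,dG'\ge\int z\,dG.\tag{5.4}$$

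Suppose this is known. Given $\delta$, take $\delta'$ from Lemma 3.1 and put $z=L_i\cdot\delta'$. Then

$$\int L_i\cdot\delta\,dG'\ge\int z\,dG+s_t\int L_i\cdot(\delta-\delta')\,dF_i-\eta_t\,\omega(i)e(\delta)/\tau.$$

Taking suprema and averaging over $i$ gives

$$W^t(\delta)\ge W^t(\delta')+(s_t-\eta_t\Lambda/\tau)\,e(\delta).$$

The coefficient of $e(\delta)$ is positive for small $t$. So a cell rule minimizing the continuous function $W^t$ is $\Gamma^t$-minimax, and every $\Gamma^t$-minimax rule is Bayes.

To prove (5.4), write $F=F_i$. Let $c_0$ index a cell on which $z$ is largest. Among the cells of positive $F$-measure, let $z$ be largest on $c_1$ and smallest on $c_2$.

In case (a), write $g=g_t$, with $g(u)=p+su$ on $[\tau,1-\tau]$. Concavity gives $g(u)\le p+su$ on $[0,1]$. So $p\ge g(0)$ and $b=p+s-1\ge0$. Put

$$G'=sF+g(0)Q_{c_0}+\{p-g(0)\}Q_{c_1}-bQ_{c_2}.$$

If $F(E)=u$, then by (5.3)

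$$G'(E)\le su+g(0)+\{p-g(0)\}\min(1,u/\tau)-b\max\{0,1-(1-u)/\tau\}.$$

The right side is the linear interpolant of $g$ at $0,\tau,1-\tau,1$, so it is at most $g(u)\le1$. Since $G'(\mathcal X)=1$, taking complements shows that $G'\ge0$. Thus $G'\in\mathcal N_t(F)$.

Now let $E=\{z>y\}$ be non-empty. According as $u=F(E)$ is zero, in $(0,1)$, or one, $G'(E)$ equals $g(0)$, $p+su$, or 1. In each case $G'(E)\ge g(u)\ge G(E)$, and so $\int z\,dG'\ge\int z\,dG$. As $t\to0$, $s\to1$ and $p\to0$. Hence (5.4) holds with $s_t=s$ and $\eta_t=p+b$.

In case (b), adding a multiple of $y-1$ to $\phi$ leaves (5.2) unchanged. So assume $\phi(y)\ge\kappa|y-1|$, with $\kappa>0$ and with equality for $|y-1|\le h$. Then $\kappa'=\phi'(\infty)\ge\kappa$. Put

$$\sigma=G_{\rm s}(\mathcal X),\qquad\alpha=\int(dG_{\rm ac}/dF-1)^+\,dF.$$

The negative part of $G-F$ has mass $\alpha+\sigma$. Hence $\kappa(2\alpha+\sigma)+\kappa'\sigma\le t$, and in particular $\alpha+\sigma\le t/(2\kappa)$. Let

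$$G'=F+\sigma Q_{c_0}+\alpha Q_{c_1}-(\alpha+\sigma)Q_{c_2}.$$

The choice of the three cells gives $\int z\,dG'\ge\int z\,dG$. For $t\le2\kappa\tau h$, (5.3) shows that $dG'_{\rm ac}/dF$ is within $h$ of 1. The divergence of $G'$ is then at most $\kappa(2\alpha+\sigma)+\kappa'\sigma$ if $F(C_{c_0})=0$, and at most $2\kappa(\alpha+\sigma)$ otherwise. Both are at most $t$. So (5.4) holds with $s_t=1$ and $\eta_t=t/\kappa$.

*Necessity.* In case (b), define for $0<u<1$

$$g_t(u)=\max\Big\{w\in[0,1]:u\,\phi\Big(\frac wu\Big)+(1-u)\,\phi\Big(\frac{1-w}{1-u}\Big)\le t\Big\}.\tag{5.5}$$

This function is concave, because the constraint is jointly convex in $(u,w)$.

In both cases, if $F(E)=u\in(0,1)$, then $G(E)\le g_t(u)$ on $\mathcal N_t(F)$. In case (b) this holds because passing to the partition $\{E,E^c\}$ does not increase the divergence. The bound is attained by

$$g_t(u)F(\cdot\mid E)+\{1-g_t(u)\}F(\cdot\mid E^c),$$

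which is absolutely continuous with respect to $F$. In case (b) this measure lies in $\mathcal N_t(F)$ by (5.5). In case (a) it does so because the linear interpolant of $(0,0)$, $(u,g_t(u))$ and $(1,1)$ lies below $g_t$.

Fix $\tau\in(0,1/2)$, and let $\Phi$ be the standard normal distribution function. Choose $y_0$ and $\mu>0$ with $1-\Phi(y_0)=\tau/2$ and $\Phi(y_0-\mu)=1-\tau$. Test $N(0,1)$ against $N(\mu,1)$ with 0-1 loss, using the prior for which $\pi_1\Phi'(y_0)=\pi_2\Phi'(y_0-\mu)$. The test rejecting for $X>y$ has maximum risk

$$R(y)=\pi_1g_t(1-\Phi(y))+\pi_2g_t(\Phi(y-\mu)).$$

Every Bayes rule agrees almost everywhere with the test at $y_0$, and so has maximum risk at least $R(y_0)$. If one is $\Gamma^t$-minimax, the right derivative of $R$ at $y_0$ is non-negative. This says

$$(g_t)'_+(1-\tau)\ge(g_t)'_-(\tau/2).$$

By concavity, $g_t$ is affine on $[\tau/2,1-\tau]$. This completes (a).

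In case (b), it follows that $g_t$ is affine on $[1/4,3/4]$ for all small $t$. If also $t<\phi(0)/4$, then $u<g_t(u)<1$ on this interval and the constraint in (5.5) is an equality. So the positive affine function $\xi(u)=g_t(u)-u$ satisfies

$$u\,\phi\Big(1+\frac\xi u\Big)+(1-u)\,\phi\Big(1-\frac\xi{1-u}\Big)=t.\tag{5.6}$$

Both terms are convex in $u$ and their sum is constant, so both are affine.

The left side of (5.6) equals $\xi\{\psi(\xi/u)+\psi(-\xi/(1-u))\}$, where $\psi(y)=\phi(1+y)/|y|$. On either side of zero, $\psi$ is positive and nondecreasing in $|y|$. If $\xi/u$ were constant, the left side would be strictly increasing in $u$. If $\xi/(1-u)$ were constant, it would be strictly decreasing. So neither ratio is constant.

Thus $1+\xi/u$ is a non-constant affine function of $1/u$, and $\phi(1+\xi/u)$ is also affine in $1/u$. Hence $\phi$ is affine near $1+2\xi(1/2)$. In the same way it is affine near $1-2\xi(1/2)$. Every small $y>0$ equals $2\xi(1/2)$ for $t=\{\phi(1+y)+\phi(1-y)\}/2$. So $\phi$ is locally affine, and therefore affine, on an interval on each side of 1. ||

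Finally, return to $\varepsilon$-contamination. Let $A$ be a compact metric space and let each $L(i,\cdot)$ be continuous. A rule is now a kernel from $\mathcal X$ to $A$, and (2.1) holds with the expected loss at $x$ in place of $L_i\cdot\delta(x)$. Put

$$K=\operatorname{conv}\{(L(1,a),\dots,L(k,a)):a\in A\}+[0,\infty)^k.$$

**Theorem 5.2.** *If $K$ has finitely many extreme points, then for every model and prior some Bayes rule is $\Gamma_\varepsilon$-minimax for all sufficiently small $\varepsilon$. Otherwise there are a prior and a model on a countable sample space for which no Bayes rule is $\Gamma_\varepsilon$-minimax for any $\varepsilon>0$.*

**Proof.** The set $K$ is closed and contains no line. Its extreme points are loss vectors of actions, and $K$ is their convex hull plus $[0,\infty)^k$ (Rockafellar (1970), Theorem 18.5).

Suppose they are finite in number, and retain one action for each. The expected loss vector $z(x)$ of any rule is coordinatewise at least that of a mixture of these actions. The mixture can be chosen measurably, as the first $q_J(z(x))$ which lies in $\Delta(z(x))$. So nothing is lost by restricting to these actions, and Theorem 3.1 applies.

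Suppose there are infinitely many extreme points. The exposed points of a closed convex set are dense among its extreme points (Rockafellar (1970), Theorem 18.6). So there are distinct points $z^1,z^2,\dots$ such that $z^n$ uniquely minimizes some linear form $p^n\cdot z$ on $K$. Uniqueness forces every coordinate of $p^n$ to be positive, and $p^n$ may be normalized to sum to one.

Pass to a subsequence along which each coordinate of $z^n$ is constant or strictly monotone. Some coordinate $j$ is strictly increasing, since otherwise $p^1\cdot z^2\le p^1\cdot z^1$. Put $d_n=z_j^{n+1}-z_j^n>0$. Choose $w_n>0$ with sum one and with $\sum_{m>n}w_m=o(d_n)$. Define the prior and model by

$$\Pr(X=n,\theta=i)=w_np_i^n.$$

Every Bayes rule $\delta$ has expected loss vector $z^n$ at $x=n$. Let $\delta_n(x)=\delta(\min(x,n))$. Then

$$e(\delta_n)\le(\max L)\sum_{m>n}w_m=o(d_n),\qquad M(\delta_n)\le M(\delta)-\pi_jd_n.$$

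For any $\varepsilon>0$, (2.1) gives $W_\varepsilon(\delta_n)<W_\varepsilon(\delta)$ when $n$ is large. ||
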